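\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\csep}{c_{\rm Sep}}
\newcommand{\Ot}{\tilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Cc}{\mathcal C}
\newcommand{\ph}{\boldsymbol\phi}
\newcommand{\lam}{\boldsymbol\lambda}
\newcommand{\nub}{\boldsymbol\nu}
\newcommand{\Gam}{\boldsymbol\Gamma}
\newcommand{\Lam}{\boldsymbol\Lambda}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\vb}{\mathbf v}
\newcommand{\eb}{\mathbf e}
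\newcommand{\A}{\mathbf A}
\newcommand{\td}{\mathrm{td}}

\title{The Price of Hidden Task Identities in\\ Distributed Multi-task Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experience sharing should let a large population of agents master many tasks at a small cost per agent. We study this cost in the model of \citet{amani}, where $N$ agents receive unlabeled tasks drawn from $M$ linear Markov decision processes (MDPs) of dimension $d$ and horizon $H$, whose optimal values differ by more than $\csep$. Their algorithm finds $\epsilon$-optimal policies with $\Ot(d^3H^6(\epsilon^{-2}+\csep^{-2})\lceil M/N\rceil)$ episodes per agent. We show that, once $\epsilon$ is below a threshold polynomial in $\csep/(dHM)$, the minimax number of episodes per agent is
\[
\tilde\Theta\Big(\frac{d^2H^3M}{N\epsilon^2}+\frac{H^2}{\csep^2}\Big)\qquad\text{for every }N.
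\]
Linear speedup therefore continues far beyond $N=M$, and the cost that cannot be shared is independent of the dimension. Our algorithm improves the earlier bound for all $\epsilon\in(0,1)$ and also works without separability. For weakly separated tasks, $\csep\le\epsilon$, its cost in a large population is $\Ot(H^2\epsilon^{-2}\min\{M,\epsilon/\csep\})$, which is optimal whenever the minimum is at most $dH$. The results are statistical: the algorithm is not computationally efficient.
\end{abstract}

\section{Introduction}

Distributed learning divides the work of collecting data among many agents. Multi-task learning lets the experience from one problem be reused when that problem comes up again. The two are hard to combine when tasks carry no labels. Agents can pool their data only after finding out who faces the same task, and finding this out takes data too.

\citet{amani} formalized this question for reinforcement learning (RL). In each round, each of $N$ agents is handed one of $M$ linear MDPs at random, without its label. It runs episodes, talks to a server, and returns a policy. All returned policies must be $\epsilon$-optimal, all tasks must eventually be covered, and the cost is the number of episodes run by one agent. Assuming that the optimal values of the tasks are $\csep$-separated, they proved that their algorithm DistMT-LSVI has cost
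\begin{equation}\label{eq:old}
\Ot\big(d^3H^6(\epsilon^{-2}+\csep^{-2})\lceil M/N\rceil\big).
\end{equation}
They write $M/N$. The ceiling is needed because at least one round is played.

The factor $d^3H^6$ can be reduced by substituting a better single-task learner \citep{zanette,he,agarwal,zhao}. Two limitations survive any such substitution. First, each task is solved by a single agent, so the speedup ends at $N\approx M$. Second, an agent recognizes its task by solving it to accuracy $\csep$, so every agent pays for a full $d$-dimensional exploration problem. Methods based on shared representations also leave a per-agent term that grows with $d$ \citep{hu}.

In this paper, we remove both limitations. Let
\[
\Delta=\max\{\epsilon,\csep\},\qquad R=\min\{M,\Delta/\csep\},
\]
with $R=M$ if $\csep=0$. Up to a constant, $R$ is the number of tasks whose optimal values can lie within $\Delta$ of each other. We propose Distributed Multi-Task Value Sorting (DistMT-Sort), whose cost is
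\[
\Ot\Big(\frac{d^2H^3M}{N\epsilon^2}+\min\Big\{\frac{d^2H^3}{\Delta^2},\ \frac{RH^2}{\Delta^2}+\frac{\mathrm{poly}(d,H,M,1/\Delta)}{N}\Big\}\Big).
\]
This is smaller than \eqref{eq:old} by a factor of at least $dH^3$, up to logarithms, for all parameter values. We also prove the lower bound $\Omega(d^2H^3M/(N\epsilon^2)+\min\{R,dH\}H^2/\Delta^2)$. For $R\le dH$, the two bounds determine the cost per agent in a large population:
\[
\frac{H^2}{\csep^2}\ \text{ if }\csep\ge\epsilon,\qquad
\frac{H^2}{\csep\,\epsilon}\ \text{ if }\frac\epsilon M\le\csep\le\epsilon,\qquad
\frac{MH^2}{\epsilon^2}\ \text{ if }\csep\le\frac\epsilon M .
\]
In the first regime, an agent runs about as many episodes as it takes to evaluate a single policy to accuracy $\csep$. This holds for every agent, even though the transitions and rewards of all tasks are initially unknown.

\textbf{Notation.} Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or operator norm, $\|\x\|_{\A}^2=\x^\top\A\x$, and $[n]=\{1,\dots,n\}$. The symbols $\Ot$ and $\tilde\Theta$ hide powers of $\log(dHMN/(\epsilon\delta))$.

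\section{Problem formulation}

\paragraph{Finite-horizon contextual MDP.}
Task $m\in[M]$ is an MDP $(\mathcal S,\mathcal A,H,\Pb_m,r_m)$ with unknown kernels $\Pb_{m,h}$ and unknown reward functions $r_{m,h}:\mathcal S\times\mathcal A\to[0,1]$. The state space is measurable. The action set is finite, and its size enters no bound. Episodes start at $s_0$. We write $\Pb_{m,h}[V](s,a)$ for the mean of $V$ at the next state.

\paragraph{Policy and value functions.}
A policy $\pi$ consists of decision rules $\pi_h:\mathcal S\to\mathcal A$. Its expected reward in task $m$ from state $s$ at step $h$ onwards is $V^\pi_{m,h}(s)$. The optimal value functions satisfy $Q^*_{m,h}=r_{m,h}+\Pb_{m,h}[V^*_{m,h+1}]$ and $V^*_{m,h}=\max_aQ^*_{m,h}(\cdot,a)$, with $V^*_{m,H+1}=0$. We abbreviate $V_m^\pi=V^\pi_{m,1}(s_0)$ and $V_m^*=V^*_{m,1}(s_0)$. A policy is $\epsilon$-optimal for task $m$ if $V_m^\pi\ge V_m^*-\epsilon$.

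\paragraph{Interaction protocol.}
In round $t$, agent $i$ receives a hidden task $m_{i,t}$, independently and uniformly from $[M]$. It runs episodes of that task, may exchange messages with the server between episodes, and ends the round by returning a policy. If there is only one round, we write $m_i$ for $m_{i,1}$.

\paragraph{Linear function approximation.}
We keep both assumptions of \citet{amani}, but allow the second to be void.

\begin{definition}[\citealp{jin}]\label{def:lin}
An MDP is linear with known features $\ph:\mathcal S\times\mathcal A\to\mathbb R^d$ if $\Pb_h(\cdot|s,a)=\langle\boldsymbol\mu_h(\cdot),\ph(s,a)\rangle$ and $r_h(s,a)=\langle\boldsymbol\eta_h,\ph(s,a)\rangle$ for a vector $\boldsymbol\mu_h$ of finite signed measures and a vector $\boldsymbol\eta_h$. The normalization is $\|\ph\|\le1$ and $\|\boldsymbol\mu_h(s)\|,\|\boldsymbol\eta_h\|\le\sqrt d$.
\end{definition}

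\begin{assumption}[Linear MDPs]\label{as:lin}
All $M$ tasks are linear with the same features.
\end{assumption}

\begin{assumption}[Task separability]\label{as:sep}
A number $\csep\in[0,1]$ is known. If it is positive, then $|V_m^*-V_{m'}^*|>\csep$ for all $m\ne m'$.
\end{assumption}

A separation above $1$ can be replaced by $1$, which does not change the order of \eqref{eq:old} for $\epsilon<1$. Note that Assumption~\ref{as:sep} forces $(M-1)\csep\le H$.

\paragraph{Goal.}
An algorithm has \emph{budget} $K$ if no agent ever runs more than $K$ episodes in total. It is \emph{$(\epsilon,\delta)$-correct} if, with probability at least $1-\delta$, every agent returns an $\epsilon$-optimal policy for its task in every round, and every task is assigned at least once. The server broadcasts the returned policies, so each agent then holds an $\epsilon$-optimal policy for every task. These are the guarantees in Theorem~1 of \citet{amani}.

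\section{Distributed Multi-Task Value Sorting}\label{sec:alg}

DistMT-Sort (Algorithm~\ref{alg:main}) sorts the agents by the optimal values of their tasks, and lets agents with the same task share the episodes of one learner. The main difficulty is to sort cheaply. Suppose that every agent knows its optimal value to within $w$. By separability, it can be confused with only $\kappa\approx1+w/\csep$ tasks. Restricted to these tasks, the values of all policies form a matrix of rank at most $\kappa$. The population can learn this low-rank structure from pairs of episodes, after which an agent can halve its uncertainty with $\Ot(\kappa H^2/w^2)$ episodes. The rank shrinks as the required accuracy grows, which gives the total $\Ot(RH^2/\Delta^2)$.

\paragraph{Conventions.}
In this section and Appendix~\ref{app:upper}, \emph{all rewards are divided by $H$}, so returns and values lie in $[0,1]$. The parameters $\epsilon,\csep,\Delta$ keep their original scale, and we put $\bar\epsilon=\epsilon/H$, $\bar c=\csep/H$, $\bar\Delta=\Delta/H$.

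Let $\Lc_b$ be the set of functions $\langle\ph(\cdot,\cdot),\mathbf w\rangle$ with sup norm at most $b$, and let $\Fc=\{f\in\Lc_1:f\ge0\}$. We use the coordinates of Lemma~\ref{lem:basis}. In them, the features span $\mathbb R^d$, $\|\ph\|_\infty\le1$, and members of $\Lc_b$ have $\|\mathbf w\|_\infty\le b$.

Let $\Xi=3dHMN/(\epsilon\delta)$ and $\iota=C\log\Xi$ for a large absolute constant $C$. Let $p_m$ be the fraction of agents with task $m$ in the first round. The assignment is \emph{balanced} if $p_m\ge1/(2M)$ for all $m$.

\begin{algorithm}[ht]
\caption{DistMT-Sort$(\epsilon,\delta)$}\label{alg:main}
\DontPrintSemicolon
Run the permitted mode with the smallest budget (Appendix~\ref{app:thm}). Abort if a step is infeasible or the budget would be exceeded.\;
\textbf{Solo} (always permitted): for $\lceil M\iota/N\rceil$ rounds, each agent runs Learn$(\bar\epsilon/4)$ alone and returns its policy.\;
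\textbf{Local} (if $\csep>\epsilon$ and $N\ge8M\iota$; one round): each agent $i$ obtains a value $U_i$ by running Learn$(\bar c/4)$ alone. Go to Line~\ref{line:pool}.\;
\textbf{Joint} (if $N\ge8M^3\iota$; one round): run Probe and then Refine, obtaining $(\hat\pi_i,U_i)_{i\in[N]}$. If $\csep\le\epsilon$, agent $i$ returns $\hat\pi_i$. Otherwise go to Line~\ref{line:pool}.\;
Put $i$ and $i'$ in the same team if $|U_i-U_{i'}|\le\bar c/2$. Each team runs one copy of Learn$(\bar\epsilon)$, dealing out its episodes cyclically, and all members return its policy.\label{line:pool}\;
\end{algorithm}

\paragraph{Learning one task.}
For $f=(f_1,\dots,f_H)\in\Fc^H$, let $V_h^f=\max_af_h(\cdot,a)$ and $V^f_{H+1}=0$. The residual of $f$ on an episode is $\td_h^f=f_h(s_h,a_h)-r_h-V^f_{h+1}(s_{h+1})$. For $\theta=(D,F_1,F_2)\in\Theta:=\Lc_2\times\Fc\times\Fc$, define
\[
\sigma_\theta=|F_2-F_1^2|+2|D|+\frac1H,\qquad g_\theta=\frac{D}{8\sigma_\theta},\qquad
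S_h^k(f,\theta)=\sum\psi\big(g_\theta(s_h,a_h)\,\td_h^f\big).
\]
Here $\psi(x)=x-x^2$, and the sum is over the episodes of batches $1,\dots,k-1$. Learn discards $f$ when some test $g_\theta$ correlates with its residuals. The tests include the correct inverse-variance weighting, so no variance has to be estimated.

\begin{algorithm}[ht]
\caption{Learn$(\alpha)$}
\DontPrintSemicolon
\textbf{Set:} $B=\lceil6000d\iota/\alpha^2\rceil$, $\bar k=\lceil dH\iota\rceil$\;
\For{$k=1,\dots,\bar k$}{
$\Cc_k=\{f\in\Fc^H:S_h^{k'}(f,\theta)\le5d\iota\text{ for all }k'\le k,\ h\in[H],\ \theta\in\Theta\}$\;
$\bar Q_h(s,a)=\max_{f\in\Cc_k}f_h(s,a)$; let $\pi^k$ be greedy for $\bar Q$, and $U=\max_a\bar Q_1(s_0,a)$\;
Run a batch of $B$ episodes of $\pi^k$. If their mean return is at least $U-\alpha/2$, return $(\pi^k,U)$.\;}
\end{algorithm}

\paragraph{Finding probe policies.}
Set
\[
\eta=\frac{\bar\Delta}{300\sqrt R},\quad L=d+1,\quad \xi=\frac{\eta}{5HL\sqrt M},\quad \bar J=\lceil5MdH\iota\rceil,\quad \zeta=\frac{\xi^2}{4\bar J},\quad n_0=\Big\lceil\frac{6dL^2\iota}{\zeta^2}\Big\rceil .
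\]
Let $\Pi_0$ contain one greedy rule for each member of a smallest $\eta/(2H)$-net of $\Fc$ in sup norm, and let $\Pi=\Pi_0^H$. Probe finds a short list $J\subseteq\Pi$ whose values determine the values of all of $\Pi$, by linear formulas that are the same for every task.

For an episode, a step $h\in[H+1]$ and a rule $\rho\in\Pi_0$, let
\[
\mathbf o_h(\rho)=\Big(\ph(s_h,\rho(s_h)),\ \sum_{t<h}r_t\Big)\in[-1,1]^L .
\]
At $h=H+1$ the feature block is zero and the rule is irrelevant. For a policy $j\in\Pi$, define the unknown vectors
\[
\x_h^{j,\rho}=\big(\sqrt{p_m}\,\E_{m,j}[\mathbf o_h(\rho)]\big)_{m\in[M]}\in\mathbb R^{ML},\qquad \x_h^j=\x_h^{j,j_h}.
\]
In a \emph{paired trial} of $(j,j')$, a uniformly random agent runs one episode of $j$ and one of $j'$. Both come from the same task. Hence $\langle\mathbf o_h(\rho),\mathbf o'_h(\rho')\rangle$ is an unbiased estimate of $\langle\x_h^{j,\rho},\x_h^{j',\rho'}\rangle$, for all $h,\rho,\rho'$ at once.

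A \emph{chain} is a sequence $\lam_0,\dots,\lam_{H+1}$ in the unit ball of $\mathbb R^J$, where $\lam_0$ is the first coordinate vector. Its defects for a policy $\pi\in\Pi$ are
\[
\eb_h=\sum_{j\in J}\lambda_{h-1,j}\,\x_h^{j,\pi_h}-\sum_{j\in J}\lambda_{h,j}\,\x_h^j,\qquad h\in[H+1].
\]
The server estimates $\|\eb_h\|^2$ by expanding the square and replacing each inner product by its average over paired trials. It calls $\pi$ \emph{covered} if some chain makes all $H+1$ estimates at most $2\xi^2$. In that case $\lam^\pi$ denotes the last vector of one such chain.

\begin{algorithm}[ht]
\caption{Probe}
\DontPrintSemicolon
Let $J$ consist of one arbitrary member of $\Pi$.\;
\While{$|J|<\bar J$}{
Run $n_0$ paired trials for each pair in $J\times J$ that has not been tried.\;
If all of $\Pi$ is covered, return $J$ and $(\lam^\pi)_{\pi\in\Pi}$. Otherwise append an uncovered policy to $J$.\;}
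\end{algorithm}

\paragraph{Sorting the agents.}
Refine performs the halving described above. It bins the agents by their current estimates. Each bin also uses the data of neighboring bins, so that every task in the bin is represented by all of its agents. Line~\ref{line:centers} denoises the estimates of individual agents. Without it, the cost would be quadratic in $\kappa$.

\begin{algorithm}[ht]
\caption{Refine}
\DontPrintSemicolon
\textbf{Set:} $w=1$ and $U_i=0$ for all $i$\;
\While{$w>\bar\Delta/4$}{
$\kappa=\min\{M,\lfloor1+7w/\bar c\rfloor\}$ ($\kappa=M$ if $\bar c=0$), and $n=\lceil5000\kappa\iota/w^2\rceil$\;
Fix the bins $I_l=\{i:\lfloor U_i/w\rfloor=l\}$ and the groups $G_l=I_{l-2}\cup\dots\cup I_{l+2}$, $l\in\mathbb Z$.\;
Run $n_0$ fresh paired trials for each pair in $J\times J$.\;
\ForEach{$l$ with $I_l\ne\emptyset$}{
Let $\hat\Sig(j,j')$ be the average over the trials of $(j,j')$ of the product of the two returns times $\mathbf 1\{\text{the agent is in }G_l\}$. Symmetrize $\hat\Sig$.\;
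Let $\mathbf P$ project onto its top $\min\{\kappa,|J|\}$ eigenvectors. Put $\y_\pi=\mathbf P\lam^\pi$, and work in the span of $\{\y_\pi:\pi\in\Pi\}$.\;
Choose $\pi^1,\dots,\pi^n\in\Pi$ to maximize the determinant of $\Gam=\sum_t\y_{\pi^t}\y_{\pi^t}^\top$.\;
Each $i\in G_l$ runs $\pi^1,\dots,\pi^n$, sees returns $Y_{i,t}$, and forms $\z_i=\Gam^{-1/2}\sum_tY_{i,t}\y_{\pi^t}$. It repeats this to get an independent copy $\z_i'$.\;
Find centers $\nub_1,\dots,\nub_M$ and labels $\ell:G_l\to[M]$ such that $\|\frac1M\sum_{i\in S}(\z_i-\nub_{\ell(i)})\|\le2\sqrt\iota$ for all $S\subseteq G_l$ with $|S|=M$.\label{line:centers}\;
For $i\in I_l$, let $\hat\nub_i$ be the center nearest to $\z_i'$, and $\hat V_i^\pi=\langle\Gam^{-1/2}\y_\pi,\hat\nub_i\rangle$. Set $U_i=\max_{\pi\in\Pi}\hat V_i^\pi$, with maximizer $\hat\pi_i$.\;}
$w\leftarrow w/2$\;}
Return $(\hat\pi_i,U_i)_{i\in[N]}$.\;
\end{algorithm}

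\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:lin} and~\ref{as:sep}, for all $N,M\ge1$ and $\epsilon,\delta\in(0,1)$, DistMT-Sort is $(\epsilon,\delta)$-correct and has budget
\[
\Ot\Big(\frac{d^2H^3M}{N\epsilon^2}+\min\Big\{\frac{d^2H^3}{\Delta^2},\ \frac{RH^2}{\Delta^2}+\frac\Phi N\Big\}\Big),
\qquad\text{where }\ \Phi=\frac{d^{11}H^{12}M^6R^2}{\Delta^4}.
\]
\end{theorem}

When $\csep>\epsilon$, every mode estimates the optimal values to within $\bar c/4$, so the server can also keep a table with exactly one entry per task. When $\csep\le\epsilon$, the algorithm does not need to recover the labels.

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}

The argument rests on four lemmas. Appendix~\ref{app:upper} proves them and deduces the theorem. The first is a single-task tool. We prove it because the rate-optimal bounds cited in Section~\ref{sec:related} have lower-order terms that can dominate when $\epsilon<1$.

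\begin{lemma}\label{lem:learn}
Let $\bar\epsilon/4\le\alpha\le1/H$, and suppose that all episodes of Learn$(\alpha)$ are run on task $m$. With high probability, it returns $(\pi,U)$ with $U-\alpha\le V_m^\pi\le V_m^*\le U$. It uses $\Ot(d^2H/\alpha^2)$ episodes in total.
\end{lemma}

The next lemma reduces each task to the vector $\vb_m=(V_m^j)_{j\in J}$, before any task has been identified.

\begin{lemma}\label{lem:probe}
For every $m$, $\max_{\pi\in\Pi}V_m^\pi\ge V_m^*-\eta$. Given a balanced assignment, with high probability Probe returns, and $|V_m^\pi-\langle\lam^\pi,\vb_m\rangle|\le\eta$ for all $m\in[M]$ and $\pi\in\Pi$.
\end{lemma}

The third lemma is the main step, and the one that turns separability into a saving.

\begin{lemma}\label{lem:refine}
Suppose that $N\ge2M^3$, the assignment is balanced, and the conclusions of Lemma~\ref{lem:probe} hold. With high probability, Refine returns, and for every agent $i$,
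\[
|U_i-V^*_{m_i}|\le\bar\Delta/4\qquad\text{and}\qquad V_{m_i}^{\hat\pi_i}\ge V_{m_i}^*-\bar\Delta .
\]
Apart from paired trials, each agent runs $\Ot(RH^2/\Delta^2)$ episodes.
\end{lemma}

\begin{lemma}\label{lem:load}
Each of the following holds with high probability. (a) All tasks appear within $\lceil M\iota/N\rceil$ rounds. (b) If $N\ge8M\iota$, the assignment is balanced. (c) Each agent takes part in $\Ot(1+\Phi/N)$ paired trials.
\end{lemma}

Estimates accurate to $\bar c/4$ make the teams in Line~\ref{line:pool} of Algorithm~\ref{alg:main} coincide with the tasks. Each team has at least $N/(2M)$ members and shares $\Ot(d^2H^3/\epsilon^2)$ episodes, which gives the first term of the budget. The two entries of the minimum are the costs of sorting by Learn and by Refine.

\section{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $d\ge5$, $H\ge2$, $M\ge2$, $N\ge1$, $\delta\le1/10$, $\epsilon\le H/2000$ and $M\csep\le H/16$. There is a feature map such that any algorithm that is $(\epsilon,\delta)$-correct on all instances satisfying Assumptions~\ref{as:lin} and~\ref{as:sep} has budget
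\[
\Omega\Big(\frac{d^2H^3M}{N\epsilon^2}+\frac{\min\{R,dH\}H^2}{\Delta^2}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The first term is necessary even if the labels are revealed. The second is necessary even if all $M$ MDPs are known, and it shows that no budget can decay like $1/N$ indefinitely.

\begin{corollary}\label{cor}
Under the conditions of both theorems, the minimax budget is
\begin{enumerate}
\item $\tilde\Theta\big(d^2H^3M/(N\epsilon^2)+H^2/\csep^2\big)$ for every $N$, if $\epsilon^2\le\csep^4/(d^9H^9M^5)$;
\item $\tilde\Theta\big(d^2H^3M/(N\epsilon^2)\big)$, if $N\le M\Delta^2/\epsilon^2$, and in particular whenever $N\le M$;
\item $\tilde\Theta\big(d^2H^3M/(N\epsilon^2)+RH^2/\Delta^2\big)$, if $N\ge\Phi$ and $R\le dH$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case 1, $\Delta=\csep$, $R=1$ and $\Phi\le d^2H^3M/\epsilon^2$. In case 2, $d^2H^3/\Delta^2\le d^2H^3M/(N\epsilon^2)$. In case 3, $\Phi/N\le1\le RH^2/\Delta^2$.
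\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Multi-task RL and lifelong RL.}
The model, the separability assumption and the idea of matching tasks by estimated optimal values are due to \citet{amani}. \citet{brunskill} cluster finitely many tabular MDPs. \citet{mutti} study identification among known MDPs that differ at some state-action pair, and show that linear dependence on $M$ is unavoidable under that form of separation. \citet{pal} study multi-armed bandits with latent clusters. \citet{hu} treat tasks with a shared rank-$k$ representation that is closed under Bellman updates. For values in $[0,1]$, their regret over $K$ episodes per task is $\Ot(HN\sqrt{dkK}+Hd\sqrt{kNK})$. The resulting cost per task grows with $dk$ however large $N$ is.

\paragraph{Distributed/multi-agent RL.}
\citet{dubey} and \citet{liang} obtain speedups for agents that explore a common, or nearly common, linear MDP. The latter prove total regret $\Ot(\sqrt{Nd^3H^4K})$ with logarithmic communication. In that setting there is no hidden grouping to discover.

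\paragraph{Linear MDPs.}
\citet{zanette} obtain a bound corresponding to $\Ot(d^2H^4/\epsilon^2)$ episodes. \citet{he} and \citet{agarwal} reach regret $\Ot(d\sqrt{H^3K})$ up to lower-order terms. \citet{zhao} reduce the term $d^7H^8$ of \citet{he} to $d^5H^4$, which corresponds to $\Ot(d^2H^3/\epsilon^2+d^5H^4/\epsilon)$ episodes. Learn combines version spaces \citep{zanette}, confidence sets built from tests \citep{zhang}, variance weighting \citep{he,agarwal} and the law of total variance \citep{azar17}. Our hard instances adapt those of \citet{zhou} and \citet{domingues}.

\paragraph{Mixtures and spanners.}
Multiplying independent observations of one hidden task is a standard way to estimate moments of a task mixture \citep{azar13,kong}. Probe joins this idea with spanning sets of policies \citep{awerbuch,golowich} and a determinant potential \citep{du}. The subset condition in Line~\ref{line:centers} of Refine is a form of the resilience criterion of \citet{steinhardt}.

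\section{Conclusion}

We determined the number of episodes per agent needed for distributed multi-task RL with hidden identities, up to logarithms, in the three regimes of Corollary~\ref{cor}. In a large population the whole cost of exploration can be shared, and each agent is left with $\Ot(RH^2/\Delta^2)$ episodes. Several questions remain open.
\begin{enumerate}
\item For moderate $\epsilon$, our bounds need not match when $M\Delta^2/\epsilon^2<N<\Phi$, or when $N>M$ and $R>dH$. We have not optimized $\Phi$.
\item Unlike DistMT-LSVI, our algorithm searches exponentially large sets and sends trajectories to the server. We do not know whether its budget is attainable in polynomial time.
\end{enumerate}

\appendix

\section{Proofs of Section~\ref{sec:alg}}\label{app:upper}

Call a quantity \emph{polynomial} if it is at most $(\Xi\iota)^a$ for an absolute constant $a$ that does not depend on $C$. \emph{With high probability} (w.h.p.) means that the failure probability is at most a polynomial quantity times $e^{-\iota}$. Only finitely many exponents $a$ occur, and $(\Xi\iota)^a\le(C\Xi^2)^a$. So for large $C$, every polynomial quantity below is smaller than $\delta2^\iota$. In particular, the polynomially many high-probability events that we use hold together with probability at least $1-\delta$. Concentration bounds for fresh episodes are applied conditionally on the assignment and the past.

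\subsection{Proof of Lemma~\ref{lem:learn}}

We drop the task index in kernels and rewards. For $f\in\Fc^H$, put
\[
D_h^f=f_h-r_h-\Pb_h[V^f_{h+1}],\qquad
\theta_h^f=\big(D_h^f,\ \Pb_h[V^f_{h+1}],\ \Pb_h[(V^f_{h+1})^2]\big).
\]
By linearity, $\theta_h^f\in\Theta$ and $Q^*\in\Fc^H$. Write $\sigma_h^f$ and $g_h^f$ for $\sigma_\theta$ and $g_\theta$ at $\theta=\theta_h^f$. Let $\mathrm{Var}_h$ denote variance over the next state. Then
\begin{equation}\label{eq:moments}
\E[\td_h^f\mid s_h,a_h]=D_h^f,\qquad
\E[(\td_h^f)^2\mid s_h,a_h]=\mathrm{Var}_h[V_{h+1}^f]+(D_h^f)^2\le\sigma_h^f .
\end{equation}
Inside $\E_\pi$, state-action functions with index $h$ are evaluated at $(s_h,a_h)$.

\textbf{Step 1: concentration.} We claim that w.h.p., for all $h,k,\theta,f$,
\begin{equation}\label{eq:conc}
S_h^k(Q^*,\theta)\le5d\iota,\qquad
\frac B2\sum_{\tau<k}\E_{\pi^\tau}[g_h^fD_h^f]\le S_h^k(f,\theta_h^f)+5d\iota .
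\end{equation}
Since $|g_\theta|\le1/16$ and $|\td_h^f|\le2$, every argument $x$ of $\psi$ satisfies $|x|\le1/8$. For such $x$,
\[
e^{\psi(x)}\le1+x,\qquad e^{-\psi(x)}\le1-x+3x^2 .
\]
As $D_h^{Q^*}=0$, the first inequality makes $\exp S_h^k(Q^*,\theta)$ a supermartingale in $k$. For $x=g_h^f\td_h^f$, \eqref{eq:moments} gives $\E[x^2|s_h,a_h]\le g_h^fD_h^f/8$. The second inequality then gives $\E_\pi e^{-\psi(x)}\le\exp(-\frac12\E_\pi[g_h^fD_h^f])$. Hence the exponential of $\frac B2\sum_{\tau<k}\E_{\pi^\tau}[g_h^fD_h^f]-S_h^k(f,\theta^f_h)$ is also a supermartingale. By Ville's inequality, for fixed $h$ and fixed $\theta$ or $(f_h,f_{h+1})$, each part of \eqref{eq:conc} holds for all $k$ with $5d\iota-1$ in place of $5d\iota$, except with probability $e^{1-5d\iota}$.

Take sup-norm nets of $\Theta$ and $\Fc^2$ of radius $\omega=1/(3HB\bar k)$. By Lemma~\ref{lem:net}, each has at most $e^{3d\iota}$ points, so a union bound covers them.

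It remains to pass from the nets to all points. The function $g_\theta$ is Lipschitz in $D,F_1,F_2$ with constants $H/8,H/8,H/16$, and $|\psi'|\le5/4$. So moving $\theta$ by $\omega$ changes a summand of $S_h^k(Q^*,\theta)$ by at most $H\omega$. Moving $(f_h,f_{h+1})$ by $\omega$ moves $\theta_h^f$ and $\td_h^f$ by at most $2\omega$. This changes $\psi(g_h^f\td_h^f)$ by at most $2H\omega$ and $g_h^fD_h^f/2$ by at most $H\omega$. There are at most $B\bar k$ episodes, so the total change is at most $1$. This proves \eqref{eq:conc}.

Consequently $Q^*\in\Cc_k$ for all $k$, and
\begin{equation}\label{eq:insample}
\sum_{\tau<k}\E_{\pi^\tau}\big[(D_h^f)^2/\sigma_h^f\big]\le160d\iota/B\qquad\text{for all }f\in\Cc_k .
\end{equation}
By Hoeffding's inequality, w.h.p. the mean return of every batch is within $\alpha/4$ of its expectation. If the algorithm returns in batch $k$, then $U\ge V_m^*\ge V_m^{\pi^k}\ge U-3\alpha/4$, as required. If it does not, then $U-V_m^{\pi^k}>\alpha/4$. We show that this cannot happen $\bar k$ times.

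\textbf{Step 2: total variance.} Fix a batch $k$ that does not return, and let $\pi=\pi^k$. Define pointwise
\[
b_h=\max_{f\in\Cc_k}|D_h^f|,\qquad \bar\sigma_h^k=\max_{f\in\Cc_k}\sigma_h^f,\qquad
W_h(s)=\E_\pi\Big[\sum_{t\ge h}b_t\,\Big|\,s_h=s\Big],\qquad W=W_1(s_0).
\]
The set $\Cc_k$ is compact, so the maxima exist and are continuous functions of the feature vector. Let $\bar V_h=\max_a\bar Q_h(\cdot,a)$. For every $f\in\Cc_k$, evaluating the right-hand sides at $(s,\pi_h(s))$,
\[
V_h^f(s)\le\bar V_h(s)\le r_h+\Pb_h[\bar V_{h+1}]+b_h,\qquad
V_h^f(s)\ge r_h+\Pb_h[V^f_{h+1}]-b_h .
\]
Backward induction gives $V_h^\pi-W_h\le V_h^f\le\bar V_h\le V_h^\pi+W_h$. In particular, $W\ge U-V_m^\pi>\alpha/4$. Values lie in $[0,1]$, so $(V_h^f-V_h^\pi)^2\le W_h$, and therefore
\[
\bar\sigma_h^k\le2\mathrm{Var}_h[V^\pi_{h+1}]+2\Pb_h[W_{h+1}]+2b_h+1/H .
\]
The sum $\sum_h\E_\pi\mathrm{Var}_h[V^\pi_{h+1}]$ is the variance of the return, which is at most $1/4$. Also $\E_\pi W_{h+1}(s_{h+1})\le W$ and $W_{H+1}=0$. Hence
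\begin{equation}\label{eq:totalvar}
\sum_h\E_\pi[\bar\sigma_h^k]\le3/2+2HW .
\end{equation}

\textbf{Step 3: progress.} Let $\Lam_h^k=\mathbf I/B+\sum_{\tau<k}\E_{\pi^\tau}[\ph_h\ph_h^\top/\bar\sigma_h^\tau]$, where $\ph_h=\ph(s_h,a_h)$. The version spaces are nested, so $\sigma_h^f\le\bar\sigma_h^\tau$ for $f\in\Cc_k$ and $\tau<k$. By \eqref{eq:insample}, the coefficient vector $\mathbf w$ of $D_h^f$ satisfies
\[
\|\mathbf w\|^2_{\Lam_h^k}\le(160d\iota+4d)/B\le\alpha^2/32 .
\]
Thus $b_h^2\le(\alpha^2/32)\|\ph_h\|^2_{(\Lam_h^k)^{-1}}$. Cauchy--Schwarz and \eqref{eq:totalvar} yield
\[
\sum_h\E_\pi\frac{\|\ph_h\|^2_{(\Lam_h^k)^{-1}}}{\bar\sigma_h^k}
\ \ge\ \frac{32}{\alpha^2}\cdot\frac{W^2}{3/2+2HW}\ \ge\ \frac{2}{3/2+H\alpha/2}\ \ge\ 1 .
\]
Here we used monotonicity in $W$, then $W>\alpha/4$ and $H\alpha\le1$.

For positive semidefinite $\A$, we have $\det(\Lam+\A)\ge(1+\mathrm{tr}(\Lam^{-1}\A))\det\Lam$. So $\prod_h\det(B\Lam_h^k)$ at least doubles in this batch. The product starts at $1$. Since $\|\ph\|^2\le d$ and $\bar\sigma_h^k\ge1/H$, it never exceeds $(1+dHB\bar k)^{dH}<2^{dH\iota}\le2^{\bar k}$. Hence some batch returns. At most $B\bar k=O(d^2H\iota^2/\alpha^2)$ episodes are used. \qed

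\subsection{Proof of Lemma~\ref{lem:probe}}

Let $\pi_h$ be greedy for a net point within $\eta/(2H)$ of $Q^*_{m,h}$. Then
\[
V_m^*-V_m^\pi=\sum_h\E_{m,\pi}\big[V^*_{m,h}(s_h)-Q^*_{m,h}(s_h,a_h)\big]\le\eta,
\]
which is the first claim.

\textbf{Step 1: estimation.} Each estimated inner product averages $n_0$ independent variables in $[-L,L]$. By Hoeffding's inequality, it errs by more than $\zeta$ with probability at most $2e^{-3d\iota}$. Lemma~\ref{lem:net} gives $|\Pi_0|\le e^{d\iota}$, so w.h.p. all the estimates are accurate to $\zeta$. The coefficients in a defect $\eb_h$ have $\ell_1$ norm at most $2\sqrt{\bar J}$. Hence, for all policies and all chains, $\|\eb_h\|^2$ is estimated to within $4\bar J\zeta=\xi^2$.

\textbf{Step 2: propagation.} Fix $\pi\in\Pi$. For each task $m$ and $h<h'\le H+1$, there is an $L\times L$ matrix that maps $(\ph(s,a),y)$, for all $(s,a)$ and $y\in\mathbb R$, to
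\[
\E_{m,\pi}\Big[\Big(\ph(s_{h'},a_{h'}),\ y+\sum_{t=h}^{h'-1}r_t\Big)\,\Big|\,s_h=s,\ a_h=a\Big],
\]
with feature block zero if $h'=H+1$. Indeed, at $y=0$ each coordinate has the form $\Pb_{m,h}[V]$ or $r_{m,h}+\Pb_{m,h}[V]$ and is bounded by $1$, so it lies in $\Lc_1$. The matrix therefore has entries in $[-1,1]$ and norm at most $L$. It is unique because the features span $\mathbb R^d$.

Let $\A_{h\to h'}$ be block diagonal with these $M$ blocks, and let $\A_{h\to h}=\mathbf I$. The tower property and uniqueness give $\A_{h'\to h''}\A_{h\to h'}=\A_{h\to h''}$. Moreover, $\A_{h-1\to h}\x^j_{h-1}=\x_h^{j,\pi_h}$ for every policy $j\in\Pi$, including $j=\pi$. For a chain, let $\mathbf d_h=\x_h^\pi-\sum_j\lambda_{h,j}\x_h^j$. Then
\begin{equation}\label{eq:chain}
\mathbf d_1=\eb_1,\qquad \mathbf d_h=\A_{h-1\to h}\mathbf d_{h-1}+\eb_h,\qquad\text{so}\qquad
\mathbf d_{H+1}=\sum_{h=1}^{H+1}\A_{h\to H+1}\eb_h .
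\end{equation}

\textbf{Step 3: covered policies are well predicted.} If a chain covers $\pi$, then $\|\eb_h\|\le\sqrt3\,\xi$ for all $h$ by Step 1. So $\|\mathbf d_{H+1}\|\le2\sqrt3HL\xi$. The last coordinate of block $m$ of $\mathbf d_{H+1}$ is $\sqrt{p_m}(V_m^\pi-\langle\lam^\pi,\vb_m\rangle)$. Since $p_m\ge1/(2M)$, the prediction error is at most $2\sqrt{6M}HL\xi\le\eta$.

\textbf{Step 4: uncovered policies make progress.} Let $\mathbf X_h$ have columns $(\x_h^j)_{j\in J}$. Put $\xi'=\xi/(2L)$ and $\mathbf G_h=\xi'^2\mathbf I+\mathbf X_h\mathbf X_h^\top$. Suppose that $\|\x_h^\pi\|_{\mathbf G_h^{-1}}\le1$ for all $h$. With $\mathbf q_h=\mathbf G_h^{-1}\x_h^\pi$ and $\lam_h=\mathbf X_h^\top\mathbf q_h$, we get
\[
\|\lam_h\|^2+\xi'^2\|\mathbf q_h\|^2\le1,\qquad \mathbf d_h=\xi'^2\mathbf q_h .
\]
So these vectors form a chain with $\|\mathbf d_h\|\le\xi'$. By \eqref{eq:chain}, $\|\eb_h\|\le(L+1)\xi'\le\xi$, and by Step 1, $\pi$ is covered.

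An uncovered policy therefore has $\|\x_h^\pi\|_{\mathbf G_h^{-1}}>1$ for some $h$. Appending it at least doubles $\prod_{h\le H+1}\det(\mathbf G_h/\xi'^2)$, which starts at no less than $1$. We have $\|\x_h^j\|^2\le L$ and $ML(H+1)\le4MdH$. If $|J|$ reached $\bar J$, we would obtain
\[
2^{\bar J-1}\le(1+\bar JL/\xi'^2)^{4MdH}<2^{4MdH\iota},
\]
contrary to the choice of $\bar J$. So Probe returns. \qed

\subsection{Proof of Lemma~\ref{lem:refine}}

In every iteration $w>\bar\Delta/4$, so
\begin{equation}\label{eq:kappa}
\frac{\kappa}{w^2}\le\min\Big\{\frac{16M}{\bar\Delta^2},\ \frac{16}{\bar\Delta^2}+\frac{28}{\bar c\bar\Delta}\Big\}\le\frac{44R}{\bar\Delta^2},
\qquad\text{and hence}\qquad \eta\sqrt\kappa\le\frac w{40}.
\end{equation}
An agent belongs to at most five groups and runs $2n$ episodes for each. There are $\lceil\log_2(4/\bar\Delta)\rceil$ iterations. This proves the bound on the number of episodes.

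We prove by induction that $|U_i-V^*_{m_i}|\le w$ for all $i$ whenever the loop condition is tested. This holds initially. Assume it at the start of an iteration, and fix a nonempty bin $I_l$. Call a task \emph{present} if some agent of $I_l$ holds it.

\textbf{Step 1: the group.} The estimates of two agents with the same task differ by at most $2w$. So $G_l$ contains \emph{all} agents of every present task. The optimal values of the tasks held in $G_l$ lie in $[(l-3)w,(l+4)w)$. By Assumption~\ref{as:sep}, there are at most $\kappa$ such tasks.

\textbf{Step 2: the subspace.} The mean of $\hat\Sig$ is $\Sig=\frac1N\sum_{i\in G_l}\vb_{m_i}\vb_{m_i}^\top$, which has rank at most $\kappa$. By Hoeffding's inequality, w.h.p. all entries are accurate to $\zeta$, so $\|\hat\Sig-\Sig\|\le\bar J\zeta=\xi^2/4$. By Weyl's inequality, all eigenvalues of $\hat\Sig$ after the first $\kappa$ are at most $\xi^2/4$. Hence $\mathbf u^\top\Sig\mathbf u\le\xi^2/2$ for every unit vector $\mathbf u$ in the kernel of $\mathbf P$.

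For a present task $m$, Step 1 and balance give $\Sig\succeq\vb_m\vb_m^\top/(2M)$. So $\|(\mathbf I-\mathbf P)\vb_m\|\le\sqrt M\xi\le\eta$. Together with $\|\lam^\pi\|\le1$ and Lemma~\ref{lem:probe}, this gives
\begin{equation}\label{eq:lowrank}
|V_m^\pi-\langle\y_\pi,\vb_m\rangle|\le2\eta\qquad\text{for all }\pi\in\Pi\text{ and all present }m .
\end{equation}

\textbf{Step 3: the centers.} The mean of $\z_i$ depends only on the task of agent $i$. It equals $\bar\z_{m_i}$, where $\bar\z_m=\Gam^{-1/2}\sum_tV_m^{\pi^t}\y_{\pi^t}$. For a unit vector $\mathbf u$, we have $\sum_t\langle\mathbf u,\Gam^{-1/2}\y_{\pi^t}\rangle^2=1$. The returns are independent and lie in $[0,1]$. So for every fixed nonempty $S\subseteq G_l$, Hoeffding's inequality gives
\begin{equation}\label{eq:subg}
\Pr\Big(\Big\langle\mathbf u,\frac1{|S|}\sum_{i\in S}(\z_i-\bar\z_{m_i})\Big\rangle>\sqrt\iota\Big)\le e^{-2|S|\iota}.
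\end{equation}
The dimension is at most $M$, so the unit sphere has a $1/2$-net with at most $5^M$ points. There are at most $N^M$ sets of size $M$. Except with probability $(5N)^Me^{-2M\iota}\le e^{-\iota}$, we therefore have
\begin{equation}\label{eq:resil}
\Big\|\frac1M\sum_{i\in S}(\z_i-\bar\z_{m_i})\Big\|\le2\sqrt\iota\qquad\text{for all }S\subseteq G_l\text{ with }|S|=M .
\end{equation}
Thus the true means and labels are feasible in Line~\ref{line:centers}.

Now take any feasible solution and a present task $m$. This task has at least $N/(2M)\ge M^2$ agents in $G_l$, so some $M$ of them share a label, with center $\nub$ say. Applying feasibility and \eqref{eq:resil} to these $M$ agents gives $\|\nub-\bar\z_m\|\le4\sqrt\iota$.

\textbf{Step 4: choosing a center.} Let $i\in I_l$ hold task $m$. The copy $\z_i'$ is independent of the centers. By \eqref{eq:subg} for this single copy, w.h.p. $\langle\z_i'-\bar\z_m,\nub'-\nub''\rangle\le\sqrt\iota\,\|\nub'-\nub''\|$ for all pairs of centers. Expanding $\|\z_i'-\hat\nub_i\|^2\le\|\z_i'-\nub\|^2$ gives
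\[
\|\hat\nub_i-\bar\z_m\|^2-\|\nub-\bar\z_m\|^2
\le2\langle\z_i'-\bar\z_m,\hat\nub_i-\nub\rangle
\le2\sqrt\iota\,\big(\|\hat\nub_i-\bar\z_m\|+\|\nub-\bar\z_m\|\big).
\]
Hence $\|\hat\nub_i-\bar\z_m\|\le\|\nub-\bar\z_m\|+2\sqrt\iota\le6\sqrt\iota$.

\textbf{Step 5: the values.} Lemma~\ref{lem:design} gives
\[
\sum_t(\y_\pi^\top\Gam^{-1}\y_{\pi^t})^2=\|\y_\pi\|^2_{\Gam^{-1}}\le2\kappa/n .
\]
Also,
\[
\langle\Gam^{-1/2}\y_\pi,\bar\z_m\rangle=\langle\y_\pi,\vb_m\rangle+\sum_t(\y_\pi^\top\Gam^{-1}\y_{\pi^t})\big(V_m^{\pi^t}-\langle\y_{\pi^t},\vb_m\rangle\big).
\]
By \eqref{eq:lowrank} and Cauchy--Schwarz, the last sum has absolute value at most $2\eta\sqrt{2\kappa}$. Combining this with \eqref{eq:lowrank}, Step 4, \eqref{eq:kappa} and the choice of $n$, we get for all $\pi\in\Pi$
\[
|\hat V_i^\pi-V_m^\pi|\le2\eta+2\eta\sqrt{2\kappa}+6\sqrt{2\kappa\iota/n}\le5\eta\sqrt\kappa+w/8\le w/4 .
\]
The class $\Pi$ contains a policy of value at least $V_m^*-\eta$. So the new estimate satisfies $|U_i-V_m^*|\le w/4+\eta\le w/2$, which completes the induction. Likewise $V_m^*-V_m^{\hat\pi_i}\le w/2+\eta\le w$. In the last iteration $w\le\bar\Delta/2$, and both claims follow. \qed

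\subsection{Proof of Lemma~\ref{lem:load}}

(a) A given task is missed with probability at most $(1-1/M)^{M\iota}\le e^{-\iota}$.

(b) The multiplicative Chernoff bound gives $\Pr(p_m<1/(2M))\le e^{-N/(8M)}\le e^{-\iota}$.

(c) The total number of paired trials is at most
\[
Z=\bar J^2n_0\big(1+\lceil\log_2(4/\bar\Delta)\rceil\big)=\Ot\big(d^3\bar J^4/\xi^4\big)=\Ot\big(d^{11}H^8M^6/\eta^4\big)=\Ot(\Phi).
\]
The number given to one agent is dominated by $X\sim\mathrm{Binomial}(Z,1/N)$. Since $\E e^X\le e^{2Z/N}$, we have $\Pr(X>2Z/N+\iota)\le e^{-\iota}$.

Union bounds over tasks and agents finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:thm}

Solo is correct by Lemmas~\ref{lem:learn} and~\ref{lem:load}(a). In the other two modes the assignment is balanced w.h.p., so every task is assigned. If $\csep\le\epsilon$, then $\bar\Delta=\bar\epsilon$, and Joint is correct by Lemmas~\ref{lem:probe} and~\ref{lem:refine}.

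If $\csep>\epsilon$, both Local and Joint produce $|U_i-V^*_{m_i}|\le\bar c/4$, by Lemmas~\ref{lem:learn} and~\ref{lem:refine} respectively. Two estimates then differ by at most $\bar c/2$ if the tasks agree, and by more than $\bar c/2$ otherwise. So each team consists of all agents with one task, and Lemma~\ref{lem:learn} applies to it. Each member runs $\Ot(1+K_0)$ of the team's episodes, where $K_0=d^2H^3M/(N\epsilon^2)$.

The budget of a mode is the sum of the explicit episode counts above, allowing $2Z/N+\iota$ paired trials per agent and teams of size at least $N/(2M)$. W.h.p. it is not exceeded, so the algorithm does not abort. The three budgets are
\[
\text{Solo: }\Ot\Big(K_0+\frac{d^2H^3}{\epsilon^2}\Big),\qquad
\text{Local: }\Ot\Big(K_0+\frac{d^2H^3}{\csep^2}\Big),\qquad
\text{Joint: }\Ot\Big(K_0+\frac{RH^2}{\Delta^2}+\frac\Phi N\Big).
\]
The bound $\Ot(K_0+d^2H^3/\Delta^2)$ is attained by Solo if $\csep\le\epsilon$ or $N<8M\iota$, and by Local otherwise. If Joint is permitted, it attains the second entry of the minimum. If it is not, then $N<8M^3\iota$, so $d^2H^3/\Delta^2\le8\iota\Phi/N$ and the first bound already suffices. \qed

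\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

Rewards have their original scale here. We prove each term of Theorem~\ref{thm:lower} separately, and the theorem follows by taking the construction with the larger term. Let $K$ be the budget and $H_0=\lfloor H/2\rfloor\ge H/3$. We use $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$ for Bernoulli distributions.

\subsection{The cost of learning}

Let $k=d-2$, $p=1/(4H)$ and $\gamma=64\epsilon/(HkH_0)$. The condition on $\epsilon$ gives $k\gamma\le1/(8H)$. There are two states, $s_0$ and an absorbing state $s_+$, and the actions are $\mathbf a\in\{\pm1\}^k$. For unknown signs $\mathbf u_{m,h}\in\{\pm1\}^k$, set
\[
\Pb_{m,h}(s_+|s_0,\mathbf a)=p+\gamma\langle\mathbf a,\mathbf u_{m,h}\rangle\in\Big[\frac1{8H},\frac3{8H}\Big].
\]
Task $m$ pays $b_m=(m-1)/(2M)$ in $s_0$ and $b_m+1/2$ in $s_+$. Definition~\ref{def:lin} holds with
\begin{gather*}
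\ph(s_0,\mathbf a)=(1/\sqrt2,\ \mathbf a/\sqrt{2k},\ 0),\qquad \ph(s_+,\mathbf a)=(0,\mathbf 0,1),\qquad
\boldsymbol\eta_{m,h}=(\sqrt2b_m,\ \mathbf 0,\ b_m+1/2),\\
\boldsymbol\mu_{m,h}(s_+)=(\sqrt2p,\ \sqrt{2k}\gamma\mathbf u_{m,h},\ 1),\qquad
\boldsymbol\mu_{m,h}(s_0)=(\sqrt2(1-p),\ -\sqrt{2k}\gamma\mathbf u_{m,h},\ 0).
\end{gather*}
Playing $\mathbf u_{m,h}$ is optimal, and $V_m^*-Hb_m$ depends neither on $m$ nor on the signs. So the optimal values differ by at least $H/(2M)>\csep$.

Every policy stays in $s_0$ throughout with probability at least $1/2$. Hence $V^*_{m,h+1}(s_+)-V^*_{m,h+1}(s_0)\ge(H-h)/4\ge H/8$ for $h\le H_0$. Suppose that the actions $\pi_h(s_0)$, $h\le H_0$, disagree with the signs of task $m$ in $X$ coordinates in total. Summing the action gaps along the episode gives
\[
V_m^*-V_m^\pi\ge\frac12\cdot2\gamma X\cdot\frac H8=\frac{8\epsilon X}{kH_0}.
\]
So an $\epsilon$-optimal policy gets at most a fraction $1/8$ of these $kH_0$ signs wrong.

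Draw all signs uniformly, and include the assignments in the transcript. Estimate the signs of task $m$ by the first policy returned for it, or arbitrarily if there is none. By correctness, the expected fraction of errors among the $MkH_0$ signs is at most $1/8+1/10<1/4$.

Let $N_m$ count the episodes run on task $m$ by all agents, so that $\sum_mN_m\le NK$. Flipping one sign of task $m$ changes at most one transition probability in each of these episodes, by $2\gamma$. By the chain rule, the divergence between the two transcript laws is at most $64H\gamma^2\,\E_{\mathbf u}N_m$. Any test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$. We apply Pinsker's inequality, and average over sign patterns and coordinates with Jensen's inequality. The expected fraction of errors is then at least
\[
\tfrac12\Big(1-\sqrt{32H\gamma^2NK/M}\Big).
\]
Therefore $K\ge M/(128NH\gamma^2)=\Omega(d^2H^3M/(N\epsilon^2))$. \qed

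\subsection{The cost of hidden identities}

Let $n=\max\{2,\lfloor\min\{R,(d-3)H_0\}\rfloor\}$ and $H_1=H-H_0\ge H/2$. Then
\[
n\le M,\qquad n\le(d-3)H_0,\qquad n\csep\le2\Delta,\qquad n=\Omega(\min\{R,dH\}).
\]
The states are $s_0$ and two absorbing states $s_+$ and $s_-$. In $s_0$, action $0$ stays, and each action $a\in[d-3]$ exits to $s_+$ or $s_-$. The reward is $1$ in $s_+$ at steps $h>H_0$, and $0$ otherwise. Give one coordinate to each pair $(s_0,a)$ and one to each absorbing state. With these one-hot features, Definition~\ref{def:lin} holds.

Fix $n$ distinct exits $(h_j,a_j)\in[H_0]\times[d-3]$. Write each task as $m=ln+j$, with block $l\ge0$ and $j\in[n]$. In this task, exit $j$ reaches $s_+$ with probability $q_l+\gamma_j$, and every other exit does so with probability $q_l$, where
\[
q_l=\frac14+\frac{2ln\csep}{H_1},\qquad \gamma_j=\frac{2\Delta+2j\csep}{H_1}\le\frac{12\Delta}H .
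\]
These probabilities lie in $[1/4,3/4]$, because $\Delta\le H/16$ and $M\csep\le H/16$. We have $V_m^*=H_1/4+2\Delta+2m\csep$, so Assumption~\ref{as:sep} holds. A policy uses at most one exit, and it loses at least $2\Delta>\epsilon$ unless that exit is $j$.

Consider the first round of agent $1$. Its task is independent of all other assignments, and lies in a block of full size $n$ with probability at least $1/2$. Since $\delta\le1/10$, there is a full block $l$ conditionally on which the agent returns the correct exit with probability at least $4/5$.

Let $P_j$ be the law of the observations and outputs of all agents when $m_{1,1}=ln+j$. Let $P_0$ be the law when this one environment is replaced by the MDP in which all exits have probability $q_l$. Let $N_j$ count the uses of exit $j$ by agent $1$ in round $1$, so that $\sum_jN_j\le K$. Only these transitions have different conditional laws under $P_0$ and $P_j$. Hence
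\[
\mathrm{KL}(P_0\|P_j)\le6(12\Delta/H)^2\,\E_0N_j .
\]
Pinsker's and Jensen's inequalities give
\[
\frac45\le\frac1n\sum_{j=1}^nP_j(\text{exit $j$ is returned})\le\frac1n+\sqrt{\frac{432\Delta^2K}{nH^2}} .
\]
Since $n\ge2$, we conclude that $K=\Omega(nH^2/\Delta^2)$. \qed

\section{Auxiliary lemmas}

The following facts are standard. The first is the barycentric spanner construction \citep{awerbuch}, and the last is an exchange argument for optimal designs \citep{fedorov}.

\begin{lemma}\label{lem:basis}
After restricting to the span of the features, which can only reduce $d$, there are coordinates in which $\|\ph(s,a)\|_\infty\le1$ for all $(s,a)$, and $\|\mathbf w\|_\infty\le\sup_{s,a}|\langle\ph(s,a),\mathbf w\rangle|$ for all $\mathbf w$.
\end{lemma}

\begin{proof}
Choose a basis of maximal absolute determinant from the closure of the feature set. By Cramer's rule, every feature has coordinates in $[-1,1]$ in this basis. The coefficients of a linear function are its values at the basis vectors.
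\end{proof}

\begin{lemma}\label{lem:net}
Every subset of a ball of radius $b$ in a $k$-dimensional normed space contains an $\omega$-net of itself with at most $(1+2b/\omega)^k$ points.
\end{lemma}

\begin{proof}
Take a maximal $\omega$-separated subset. The open balls of radius $\omega/2$ around its points are disjoint and lie in a ball of radius $b+\omega/2$. Now compare volumes.
\end{proof}

\begin{lemma}\label{lem:design}
Let a finite set $\mathcal Y$ span a space of dimension at most $\kappa$, and let $n\ge2\kappa$. Suppose that $\y_1,\dots,\y_n\in\mathcal Y$, with repetitions allowed, maximize the determinant of $\Gam=\sum_t\y_t\y_t^\top$ on this space. Then $\|\y\|^2_{\Gam^{-1}}\le2\kappa/n$ for all $\y\in\mathcal Y$.
\end{lemma}

\begin{proof}
The maximal determinant is positive. Put $\y_{n+1}=\y$, $\Gam'=\Gam+\y\y^\top$ and $a_t=\|\y_t\|^2_{\Gam'^{-1}}$. Then $\sum_{t\le n+1}a_t\le\kappa$. Deleting $\y_t$ multiplies $\det\Gam'$ by $1-a_t$. By maximality, $a_{n+1}$ is the smallest of the $a_t$, so $a_{n+1}\le\kappa/(n+1)\le1/2$. The Sherman--Morrison formula gives $\|\y\|^2_{\Gam^{-1}}=a_{n+1}/(1-a_{n+1})\le2\kappa/n$.
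\end{proof}

\end{document}
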